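# Strongly Chebyshev Sets of Finite Order in Banach Spaces Are Suns

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $K$ be a nonempty closed subset of a real or complex normed linear space $X$. For $f$ in $X$ we write $d(f)$ for the distance from $f$ to $K$, and $P(f)$ for the set of best approximations to $f$ from $K$. The set $K$ is *proximinal* if $P(f)$ is never empty, and *Chebyshev* if $P(f)$ is always a single point. An element $\pi$ of $K$ is a *strongly unique best approximation of order* $q\geqslant 1$ to $f$ if, for some $r>0$,

$$\|f-g\|\geqslant\|f-\pi\|+r\,\min\{1,\|\pi-g\|\}^q\qquad(g\in K).\tag{1.1}$$

For $q=1$ this is classical strong uniqueness: since $\|f-g\|\geqslant\|\pi-g\|-\|f-\pi\|$, the minimum can be replaced by $\|\pi-g\|$ after decreasing $r$. Many problems admit only a higher order, for instance order 2 in complex Chebyshev approximation and order $\max\{2,p\}$ in $L_p$, $1<p<\infty$. (See [12].)

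For $x\neq0$ let $\mathscr L_x$ be the set of $\phi\in X^*$ with $\|\phi\|=1$ and $\phi(x)=\|x\|$. The tangent functional

$$\tau(x,y)=\lim_{t\to0^+}\frac{\|x+ty\|-\|x\|}{t}$$

then equals $\max_{\phi\in\mathscr L_x}\operatorname{Re}\phi(y)$. The *Kolmogorov criterion* for $\pi\in K$ and $f\in X$ is the condition

$$\tau(f-\pi,\pi-g)\geqslant0\qquad(g\in K).\tag{1.2}$$

As $\lambda\to\infty$, the quantity $\|\lambda x+y\|-\lambda\|x\|$ decreases to $\tau(x,y)$. Hence (1.2) holds exactly when $\pi$ is a best approximation to $\pi+\lambda(f-\pi)$ for every $\lambda\geqslant0$.

DEFINITION 1.1. $K$ is a *Kolmogorov set* if (1.2) holds whenever $\pi\in P(f)$. A proximinal Kolmogorov set is a *strict sun*, or simply a *sun* if it is Chebyshev. $K$ is *strongly Chebyshev of finite order* if every $f$ in $X$ satisfies (1.1) for some $\pi$, $q$ and $r$, which may depend on $f$ in any manner. If $q=1$ can always be taken, $K$ is *strongly Chebyshev*.

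Mah [13] called a set *strongly Kolmogorov* if its strongly unique best approximations of order one satisfy (1.2) with a positive multiple of $\|\pi-g\|$ on the right. He proved that in a smooth space a set with this property is convex if it is also strongly Chebyshev. We ask whether a Kolmogorov condition has to be assumed at all, or whether strong uniqueness, of whatever order, already produces one.

Uniqueness alone does not. Dunham [7] found a Chebyshev set in $C[0,1]$ that is not a sun, and Bardamov and Skvortsov [4] have recently found one in Hilbert space. The classical remedy is *approximative compactness*, which requires every minimizing sequence to have a convergent subsequence. Efimov and Stechkin [8] showed that it makes a Chebyshev set in a uniformly convex Banach space a sun.

Vlasov (see [15]) proved that a Chebyshev set with continuous $P$ in a Banach space is a sun if the space is locally uniformly convex or the set is locally compact, and that it is convex if $X^*$ is strictly convex. Brosowski and Deutsch [6] treated a class of spaces containing real $C(Q)$. Each of these results restricts the norm or requires local compactness of the set. As far as we know, it is still undecided whether an approximatively compact Chebyshev set in an arbitrary Banach space is a sun. (See [3, 15] for the background.)

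That question is itself one about strong uniqueness. Call $\psi:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous, nondecreasing, and vanishes precisely at $0$. Then $K$ is an approximatively compact Chebyshev set if and only if for each $f$ there are $\pi\in K$ and a gauge $\psi$ with

$$\|f-g\|\geqslant\|f-\pi\|+\psi(\|\pi-g\|)\qquad(g\in K).\tag{1.3}$$

Indeed, both statements say that all minimizing sequences for $f$ converge to one point. Our main result gives an affirmative answer in every Banach space whenever countably many gauges suffice.

THEOREM 1.2. *Let $X$ be a Banach space and let $K$ be strongly Chebyshev of finite order. Then $K$ is a sun, and if $X$ is smooth then $K$ is convex. The same conclusions hold if there is a countable family of gauges such that every $f$ satisfies* (1.3) *for some $\pi\in K$ and some member $\psi$ of the family.*

The method also frees Vlasov's theorem from local compactness and from uniqueness. Recall that $P$ is *lower semicontinuous* at $f$ if $\operatorname{dist}(\pi,P(y))\to0$ as $y\to f$, for each $\pi\in P(f)$.

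THEOREM 1.3. *Let $K$ be a proximinal subset of a Banach space $X$, with $P$ lower semicontinuous. Suppose $K$ is a countable union of sets, each of which is compact or convex. Then $K$ is a strict sun, and if $X$ is smooth then $K$ is convex.*

Both theorems are derived in Section 2 from a category theorem about the points at which rays of best approximation end. Countability is essential to the argument, and we do not settle the case of an unrestricted family of gauges.

In Section 3 the results are applied to nonlinear approximation in the $L_1$-norm.

## 2. KOLMOGOROV SETS

We denote by $B(x,r)$ the closed ball with centre $x$ and radius $r$. For $f\in X$ and $g\in K$ put

$$e(f,g)=\|f-g\|-d(f).$$

This function is nonnegative and continuous on $X\times K$, is Lipschitz in $f$ with constant 2, and vanishes exactly when $g\in P(f)$. When a pair $(f,\pi)$ is under discussion, $f_\lambda$ stands for $\pi+\lambda(f-\pi)$.

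We begin with two standard inequalities.

PROPOSITION 2.1. *Let $\pi\in P(f)$ and $g\in K$. If $0\leqslant\lambda\leqslant1$, then $\pi\in P(f_\lambda)$ and*

$$e(f_\lambda,g)\geqslant e(f,g).\tag{2.1}$$

*If $h>0$, then*

$$\|f_{1+h}-g\|\geqslant(1+h)\bigl(d(f)+e(f,g)\bigr)-h\|\pi-g\|.\tag{2.2}$$

*Proof.* For $0\leqslant\lambda\leqslant1$ we have $\|f_\lambda-\pi\|=\lambda d(f)$ and

$$\|f_\lambda-g\|\geqslant\|f-g\|-(1-\lambda)d(f)=\lambda d(f)+e(f,g).$$

This gives the first assertion. The second follows from the identity $(1+h)(f-g)=(f_{1+h}-g)+h(\pi-g)$. ∎

If $P(f_{1+h})$ is nonempty, letting $g$ range over it in (2.2) gives

$$d(f_{1+h})\geqslant(1+h)d(f)-h\operatorname{dist}(\pi,P(f_{1+h})).\tag{2.3}$$

DEFINITION 2.2. A pair $(f,\pi)$ is *terminal* if $\pi\in P(f)$ but $\pi\notin P(f_\lambda)$ for every $\lambda>1$.

If $\pi\in P(f)$, Proposition 2.1 shows that $\{\lambda\geqslant0:\pi\in P(f_\lambda)\}$ is a closed interval containing $[0,1]$. If it has a finite right endpoint $\mu$, then $(f_\mu,\pi)$ is terminal. Thus $K$ is a Kolmogorov set if and only if there are no terminal pairs.

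The next result says that where one ray ends, all neighbouring rays end nearby.

PROPOSITION 2.3. *Let $(f,\pi)$ be terminal and let $\varepsilon>0$. There is a $\rho\in(0,\varepsilon]$ with the following property. If $y\in B(f,\rho)$ and $g\in P(y)\cap B(\pi,\rho)$, then there is a $z\in B(f,\varepsilon)$ such that $(z,g)$ is terminal and $y$ lies on the segment from $g$ to $z$.*

*Proof.* Choose $\lambda>1$ with $(\lambda-1)\|f-\pi\|<\varepsilon$. We have $e(f_\lambda,\pi)>0$. By continuity, if $\rho$ is small enough then all $y$ and $g$ as in the statement satisfy

$$e(g+\lambda(y-g),g)>0\quad\text{and}\quad\|y-f\|+(\lambda-1)\|y-g\|<\varepsilon.$$

The largest $\mu$ with $g\in P(g+\mu(y-g))$ therefore lies in $[1,\lambda)$. Take $z=g+\mu(y-g)$. ∎

We next give a condition under which a ray can be prolonged. The proof is a form of Euler's method for the equation $y'=y-P(y)$. In infinite dimensions continuity of $P$ does not ensure convergence of the Euler polygons. Condition (2.4) keeps them close to the ray.

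PROPOSITION 2.4. *Let $X$ be a Banach space, $\pi\in P(f)$, and $0<t_0\leqslant1$. Let $C$ be a bounded closed convex set containing $\pi$, and put*

$$Y=\{f+t(f-c):0\leqslant t\leqslant t_0,\ c\in C\}.$$

*Suppose $P$ has nonempty values and is lower semicontinuous on an open set containing $Y$. Suppose also that for every $\eta>0$ there is a $\delta>0$ such that*

$$y\in Y,\ \ e(y,\pi)\leqslant\delta\quad\Longrightarrow\quad P(y)\cap C\cap B(\pi,\eta)\neq\emptyset.\tag{2.4}$$

*Then $\pi\in P(f_{1+t_0})$.*

*Proof.* After a translation we may assume $\pi=0$. Fix $\eta>0$ and take $\delta\leqslant\eta$ as in (2.4). Put $D=C\cap B(0,\eta)$ and $L=\|f\|+\eta$. Let $W$ be the set of $(y,t)\in X\times[0,t_0]$ for which

$$y\in(1+t)f-tD\quad\text{and}\quad e(y,0)\leqslant\delta t.$$

This set contains $(f,0)$, and it is closed because $D$ is closed and bounded. Order it by

$$(y,t)\preceq(y',t')\quad\Longleftrightarrow\quad\|y'-y\|\leqslant L(t'-t).$$

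Given a nonempty chain, choose members $(y_n,t_n)$ whose second coordinates tend to the supremum $t^*$ of all second coordinates in the chain. Since $\|y_n-y_m\|\leqslant L|t_n-t_m|$, the sequence converges to some $(y^*,t^*)\in W$. Any member $(y,t)$ of the chain satisfies $\|y_n-y\|\leqslant L|t_n-t|$, so $(y^*,t^*)$ is an upper bound. By Zorn's lemma $W$ has a maximal element $(y,t)$.

We claim that $t=t_0$. Suppose $t<t_0$, and write $y=(1+t)f-tc$ with $c\in D$. As $y\in Y$ and $e(y,0)\leqslant\delta$, there is a $g\in P(y)\cap D$. For $h>0$ set

$$y^h=y+h(y-g),\qquad t^h=t+h(1+t).$$

By lower semicontinuity we can take $h$ so small that $t^h\leqslant t_0$ and $\operatorname{dist}(g,P(y^h))\leqslant\delta$. Since $(1+h)t+h=t^h$ and $D$ is convex,

$$y^h=(1+t^h)f-\bigl((1+h)tc+hg\bigr)\in(1+t^h)f-t^hD.$$

Applying (2.3) to the pair $(y,g)$, we get

$$\begin{aligned}e(y^h,0)&=\|y^h\|-d(y^h)\\&\leqslant\|y\|+h\,d(y)-(1+h)d(y)+h\delta\\&=e(y,0)+h\delta\leqslant\delta t^h.\end{aligned}$$

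So $(y^h,t^h)\in W$. Also, because $0\in K$,

$$\|y^h-y\|=h\,d(y)\leqslant h\|y\|\leqslant h(1+t)L=L(t^h-t).$$

This contradicts maximality and proves the claim.

It follows that $\|y-(1+t_0)f\|\leqslant\eta$ and $e(y,0)\leqslant\eta$. Hence $e((1+t_0)f,0)\leqslant3\eta$. As $\eta$ was arbitrary, $0\in P((1+t_0)f)$. ∎

We come to the category theorem. Baire's theorem applied in $X$ would give uniform estimates only on a dense open set, which might miss every endpoint of a ray. We apply it instead to the terminal pairs themselves, and then carry the estimates back along the rays.

THEOREM 2.5. *Let $X$ be a Banach space, and let $\Omega$ be an open set on which $P$ has nonempty values and is lower semicontinuous. Let $\Sigma$ be the set of terminal pairs $(f,\pi)$ with $f\in\Omega$. Then $\Sigma$ is a $G_\delta$ subset of $X\times K$, and each of the following conditions on $(f,\pi)$ defines a set which is closed and nowhere dense relative to $\Sigma$*:

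(1) *$e(f,k)\geqslant\psi(\|\pi-k\|)$ for all $k\in K$ with $\|\pi-k\|<a$, where the gauge $\psi$ and the number $a>0$ are fixed.*

(2) *$\pi\in S$, where $S$ is a fixed compact subset of $K$.*

(3) *$\pi\in M$, where $M$ is a fixed closed subset of $K$ which is itself a Kolmogorov set.*

*Proof.* The set $\Sigma$ is described by the closed condition $e(f,\pi)=0$ together with the open conditions $f\in\Omega$ and $e(f_{1+1/n},\pi)>0$, $n=1,2,\dots$. So it is a $G_\delta$.

Let $A$ be the subset of $\Sigma$ defined by one of (1), (2), (3). It is relatively closed. In case (1) this follows from the continuity of $e$ and $\psi$, because for fixed $k$ the condition $\|\pi-k\|<a$ is open.

Suppose $(f,\pi)$ is an interior point of $A$ relative to $\Sigma$. Choose $\varepsilon>0$ so that $B(f,\varepsilon)\subset\Omega$ and every terminal pair in $B(f,\varepsilon)\times B(\pi,\varepsilon)$ belongs to $A$. In case (1) take also $\varepsilon<a$. With $\rho$ from Proposition 2.3 we have:

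$(*)$ If $y\in B(f,\rho)$ and $g\in P(y)\cap B(\pi,\rho)$, then $y$ lies on the segment from $g$ to a point $z$ with $(z,g)\in A$.

By lower semicontinuity at $f$ there is a $\sigma\in(0,\rho]$ such that $P(y)$ meets $B(\pi,\rho)$ for all $y\in B(f,\sigma)$. Fix $t_0\in(0,1]$ with $t_0(\|f-\pi\|+\rho)\leqslant\sigma$. For any $C\subset B(\pi,\rho)$, the set $Y$ of Proposition 2.4 then lies in $B(f,\sigma)\subset\Omega$. In each case we shall show that $\pi\in P(f_{1+t_0})$, which is impossible since $(f,\pi)$ is terminal.

*Case* (1). Take $C=B(\pi,\rho)$. Given $y\in Y$, choose $g\in P(y)\cap C$ and let $z$ be as in $(*)$. Apply condition (1) to the pair $(z,g)$ with $k=\pi$, and then apply (2.1) to the same pair. This gives

$$\psi(\|g-\pi\|)\leqslant e(z,\pi)\leqslant e(y,\pi).$$

Thus (2.4) holds with $\delta=\psi(\eta)/2$, and Proposition 2.4 applies.

*Case* (2). Let $C$ be the closed convex hull of $S\cap B(\pi,\rho)$. It contains $\pi$ and is compact, so $Y$ is compact. If (2.4) failed for some $\eta$ and every $\delta$, there would be $y_n\in Y$ with $e(y_n,\pi)\to0$ and

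$$P(y_n)\cap C\cap B(\pi,\eta)=\emptyset.$$

We may assume $y_n\to y\in Y$. Then $\pi\in P(y)$, and lower semicontinuity at $y$ gives $g_n\in P(y_n)$ with $g_n\to\pi$. For large $n$, statement $(*)$ shows that $g_n\in S$, and so $g_n\in C\cap B(\pi,\eta)$. This is a contradiction. Hence Proposition 2.4 applies again.

*Case* (3). Let $y=f_{1+t_0}$ and choose $g\in P(y)\cap B(\pi,\rho)$. By $(*)$, $g\in M$. Now $\pi$ is a best approximation to $f$ from the Kolmogorov set $M$, so it is also one to $y$ from $M$. Therefore $\|y-\pi\|\leqslant\|y-g\|=d(y)$. ∎

COROLLARY 2.6. *Let $X$ and $\Omega$ be as in Theorem 2.5. Suppose there is a countable list of conditions of the types* (1), (2), (3) *such that every pair $(f,\pi)$ with $f\in\Omega$ and $\pi\in P(f)$ satisfies at least one of them. Then, for every such pair and every $\lambda>1$ for which the segment from $f$ to $f_\lambda$ lies in $\Omega$, we have $\pi\in P(f_\lambda)$. In particular, if $\Omega=X$ then $K$ is a strict sun.*

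*Proof.* The set $\Sigma$ is a $G_\delta$ in a complete metric space, and it is a countable union of relatively nowhere dense sets. By Baire's theorem it is empty. If $\pi\notin P(f_\lambda)$, then $(f_\mu,\pi)$ would belong to $\Sigma$ for some $\mu\in[1,\lambda)$. ∎

The passage from suns to convex sets is well known. We record it in the form needed in Section 3.

PROPOSITION 2.7. *Let $K$ be a strict sun, and suppose $\mathscr L_x$ is a single point for every nonzero $x$ in the linear span of $K$. Then $K$ is convex.*

*Proof.* Suppose a convex combination $f$ of $g_1,g_2\in K$ is not in $K$. Take $\pi\in P(f)$ and let $\mathscr L_{f-\pi}=\{\phi\}$. By (1.2), $\operatorname{Re}\phi(\pi-g_i)\geqslant0$ for $i=1,2$. Hence $-\|f-\pi\|=\operatorname{Re}\phi(\pi-f)\geqslant0$, which is absurd. ∎

*Proof of Theorem* 1.2. Inequality (1.1) implies (1.3) with $\psi(t)=n^{-1}\min\{1,t\}^n$ for any integer $n\geqslant\max\{q,1/r\}$. So it is enough to treat a countable family of gauges.

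By (1.3), $K$ is Chebyshev. If $\pi$ and $\psi$ belong to $f$, and $g\in P(y)$, then

$$\psi(\|\pi-g\|)\leqslant e(f,g)\leqslant2\|f-y\|.\tag{2.5}$$

Thus $P$ is continuous. Apply Corollary 2.6 with $\Omega=X$ and conditions of type (1). If $X$ is smooth, Proposition 2.7 gives convexity. ∎

*Proof of Theorem* 1.3. The closure of a convex subset of $K$ is a closed convex subset of $K$, and hence a Kolmogorov set. Apply Corollary 2.6 with $\Omega=X$ and conditions of types (2) and (3). If $X$ is smooth, Proposition 2.7 again gives convexity. ∎

COROLLARY 2.8. *In a Banach space*:

(1) *Every $\sigma$-compact, approximatively compact Chebyshev set is a sun.*

(2) *Every boundedly compact set with lower semicontinuous $P$ is a strict sun. In particular this holds for closed sets with lower semicontinuous $P$ in any finite-dimensional space.*

*Proof.* In (1), $P$ is continuous by (2.5). In (2), the set is proximinal and $\sigma$-compact. Both parts now follow from Theorem 1.3. ∎

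*Remarks.* (i) Inequality (2.3), and its combination with a maximality argument of the Bishop–Phelps type [5], come from Vlasov's work on almost convex sets (see [15]). That work produces points at which $d$ is nearly as large as possible, but does not place them near the ray. What is added here is the control of their position in Proposition 2.4 and the category argument on terminal pairs.

(ii) The closest result to Theorem 1.3 for sets made up of pieces is due to Tsar'kov [14]: a piecewise approximatively compact Chebyshev set in a locally uniformly convex Banach space is a sun. No continuity is assumed there. In a general Banach space it cannot be omitted, since Dunham's example [7] is $\sigma$-compact.

(iii) In finite dimensions, lower semicontinuity of $P$ was known to imply that each $f$ has *some* best approximation satisfying (1.2). That *all* of them do was proved by Alimov [1, 2] under further assumptions on the set or the space.

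(iv) Theorem 1.3 fails without completeness. Johnson's nonconvex Chebyshev set [10], with the correction in [9], has continuous $P$ and lies in a $\sigma$-compact inner product space.

We now compare order one with the higher orders. For order one the sun property is elementary and does not need completeness, so the strong Kolmogorov hypothesis can be deleted from [13, Theorem 2.6]. In most familiar smooth spaces, however, order one occurs only trivially. This extends Wulbert's result for subspaces [16]. We use the Radon–Nikodým property in the form that every Lipschitz map of $[0,1]$ into $X$ is differentiable almost everywhere. All reflexive spaces have it.

THEOREM 2.9. *Let $K$ be a strongly Chebyshev subset of a normed linear space $X$.*

(1) *$K$ is a sun, and it is convex if $X$ is smooth.*

(2) *If $X$ is a smooth Banach space with the Radon–Nikodým property, of real dimension at least two, then $K$ is a single point or all of $X$.*

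*Proof.* Let $\pi\in P(f)$, with $e(f,g)\geqslant r\|\pi-g\|$ for all $g\in K$. For $0<h\leqslant r$, inequality (2.2) gives

$$\|f_{1+h}-g\|\geqslant(1+h)d(f)=\|f_{1+h}-\pi\|.$$

So no pair is terminal. Together with Proposition 2.7 this proves (1).

For (2), let $f\notin K$ and $\mathscr L_{f-\pi}=\{\phi\}$. As $K$ is convex, we may apply strong uniqueness to $\pi+t(g-\pi)$ and let $t\to0^+$. We obtain

$$\operatorname{Re}\phi(\pi-g)\geqslant r\|\pi-g\|\qquad(g\in K).\tag{2.6}$$

Parametrize a segment disjoint from $K$ affinely by $[0,1]$, and let $\gamma(t)$ be the best approximation to the point with parameter $t$. By (2.5) with a linear gauge, the closed sets

$$E_n=\{t:\|\gamma(s)-\gamma(t)\|\leqslant n|s-t|\text{ for all }s\in[0,1]\}$$

cover $[0,1]$. If $E_n$ is nonempty, extend $\gamma|_{E_n}$ to a Lipschitz map $\gamma_n$ on $[0,1]$, affine on each complementary interval.

Almost every $t\in E_n$ is a two-sided limit point of $E_n$ at which $v=\gamma_n'(t)$ exists. Use (2.6) with $\pi=\gamma(t)$ and $g=\gamma(s)$, divide by $|s-t|$, and let $s\to t$ in $E_n$ from either side. This gives $\pm\operatorname{Re}\phi(v)\geqslant r\|v\|$, so $v=0$. Hence, for every $\xi\in X^*$, the function $\operatorname{Re}\xi\circ\gamma$ maps each $E_n$ to a null set. Its range is an interval, so it is constant. Thus $\gamma$ is constant, and $P$ is locally constant outside $K$.

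If $K\neq X$, take $f\notin K$ and $\pi\in P(f)$. The set of $x\neq\pi$ with $P(x)=\{\pi\}$ is nonempty and disjoint from $K$. It is therefore open, and it is also closed in the connected set $X\setminus\{\pi\}$. So it equals $X\setminus\{\pi\}$, and $K=\{\pi\}$. ∎

The argument for part (1) has no counterpart for any $q>1$. Strong uniqueness of order $q$ at a point does not prolong the ray through that point at all.

EXAMPLE. Let $1<p<q$, and give $R^2$ the $\ell_p$-norm. Let $K$ consist of the points

$$g(x)=(x,y(x)),\qquad y(x)=1-\bigl((1+|x|^q)^p-|x|^p\bigr)^{1/p},\qquad|x|\leqslant\tfrac12.$$

Then $y(x)=|x|^p/p+o(|x|^p)$ as $x\to0$, so $\|g(x)\|$ is at most a constant multiple of $|x|$. For $f=(0,1)$ we have $\|f-g(x)\|=1+|x|^q$. Thus $\pi=0$ is a strongly unique best approximation of order $q$ to $f$. But for every $\lambda>1$,

$$\|f_\lambda-g(x)\|^p=\lambda^p-(\lambda^{p-1}-1)|x|^p+o(|x|^p),$$

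which is less than $\lambda^p$ for small $x\neq0$. So $(f,\pi)$ is terminal.

The next example shows that the conclusion of Theorem 1.2 cannot be raised to the strong Kolmogorov property of [13], even for order one in the plane.

EXAMPLE. Give $R^2$ the $\ell_\infty$-norm and let $K=\{(s,-s-s^3):s\in R\}$. Each $f$ can be written as $\pi+t(1,1)$ with $\pi\in K$. If $g=\pi+(a,b)$ is another point of $K$, then $a$ and $b$ have opposite signs and $|a|\leqslant|b|$. Hence

$$\|f-g\|\geqslant|t|+|a|=\|f-\pi\|+|a|.$$

For $|a|\leqslant1$ we also have $|b|\leqslant c|a|$, with $c$ depending only on $\pi$. So (1.1) holds with $q=1$, and $K$ is strongly Chebyshev.

Now take $f=(1,1)$, $\pi=0$, and $g=(-s,s+s^3)$ with $s>0$. Then

$$\frac{\tau(f-\pi,\pi-g)}{\|\pi-g\|}=\frac{s}{s+s^3}\to0\qquad(s\to\infty).$$

Thus $K$ is not strongly Kolmogorov.

## 3. AN APPLICATION TO NONLINEAR APPROXIMATION IN THE MEAN

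In this section $X$ is a closed subspace of real or complex $L_1(\mu)$, where $\mu$ is $\sigma$-finite. We assume that every nonzero function in the linear span of $K$ is nonzero almost everywhere. This holds, for example, for real-analytic functions on a connected open subset of $R^n$ with Lebesgue measure.

The rotundity hypotheses of Section 1 fail in $L_1$, and local compactness fails for very simple families. For instance, the set of functions $ce^{-at}$ is not locally compact at $0$ in $L_1[0,1]$. As $a\to\infty$, the functions $\varepsilon ae^{-at}$ tend to zero almost everywhere while their norms tend to $\varepsilon$. Theorems 1.2 and 1.3 need neither kind of hypothesis.

THEOREM 3.1. *Let $X$ and $K$ be as above, with $K$ closed and not convex.*

(1) *Some $f$ in $X$ has no best approximation from $K$ that is strongly unique of finite order.*

(2) *If $K$ is $\sigma$-compact and proximinal, then $P$ is not lower semicontinuous.*

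(3) *If $K$ is $\sigma$-compact and approximatively compact, then some $f$ in $X$ has more than one best approximation.*

*Proof.* If $x$ is nonzero almost everywhere, its only supporting functional on $L_1(\mu)$ is integration against $\bar x/|x|$. By the Hahn–Banach theorem it has only one supporting functional on $X$ as well. Proposition 2.7 then shows that $K$ is not a strict sun. Parts (1), (2) and (3) follow from Theorem 1.2, Theorem 1.3 and Corollary 2.8, respectively. For (3), note that an approximatively compact set is proximinal. ∎

In particular, let $D\subset R^n$ be bounded, open and connected. Consider a family of real-analytic functions that depends continuously, in $L_1(D)$, on a parameter ranging over an open or closed subset of $R^m$. Sums of a fixed number of exponentials or Gaussians are of this kind. So are neural networks of fixed architecture with a real-analytic activation function.

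Such a family is $\sigma$-compact, and if it is not closed it is not proximinal. Hence, unless the family is convex, best $L_1$-approximation from it cannot exist, be unique and be continuous for all $f$. For networks in strictly convex spaces, results of this type were obtained by Kainen, Kůrková and Vogt [11].
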